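# How Far Can a Pareto Track Go? Duty Cycles and Track Counts in Softmax MORL

Claude

*Autonomous unpublished manuscript*

## Abstract

Population-free methods for multi-objective reinforcement learning (MORL) train a few policies under changing objective weights and record the policies they pass. Existing theory concerns how close these tracks stay to Pareto stationarity. We ask how much of the front they reach, and answer for tabular softmax policies.

With two objectives and natural gradients, alternating Pareto-reverse and Pareto-ascent phases at duty cycle $\lambda$ has limiting worst-case expected-utility loss exactly $(1/2-\lambda)_+^2$. Guaranteed coverage therefore requires $\lambda\ge1/2$, the opposite of the recommended rule. With $m\ge3$ objectives and $L\le\epsilon^{-(m-2)/2}$ tracks, the optimal training time for loss $\epsilon$ is $(L/\epsilon)\exp(\Theta(\epsilon^{-(m-2)/2}/L))$, up to the logarithm of the number of actions. A fixed schedule attains this time, and no adaptive choice of weights or checkpoints improves it. With ordinary gradients, including sampled ones, a track can be confined to one face of the front for a time exponential in the number of actions.

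## 1 Introduction

A multi-policy MORL algorithm returns an archive from which users choose according to their preferences. Evolutionary methods build the archive by repeatedly selecting and training members of a population (Xu et al., 2020).

Zhao et al. (2026) proposed Multi-policy Pareto Front Tracking (MPFT) as a cheaper alternative. Stage 1 trains one policy for each objective. Stage 2 moves these policies along the front, alternating $u$ episodes of a Pareto-reverse update with $v$ episodes of a corrective Pareto-ascent update. Stage 3 starts further tracks in $K$ sparse regions. The authors prescribe $u<v$, and the number of tracks is linear in $m$.

Their convergence theorem concerns proximity to the Pareto-stationary set under a curvature assumption, while coverage is assessed by experiment. However, a track that stops at a corner of the front is also stationary. This leads to our question: **how much of the front can a few tracks reach, and how long do they need?**

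For softmax policies the answer is governed by the sum of all the weights a track has used. This sum can only grow, so every change of direction makes the next one more expensive. Our contributions are as follows.

- For two objectives, we find the exact worst-case loss of Stages 1 and 2. For each problem in general position, we also give a formula for the duty cycle below which a track stalls forever.
- For three or more objectives, we prove matching bounds on training time in terms of the number of tracks. We show that one entropy-regularized track is as fast as any number of unregularized ones, up to a logarithm.
- We give small problems on which polynomially many tracks need time doubly exponential in $m$ to reach a fixed relative accuracy.
- For ordinary gradients, we prove confinement to one face. In the worst case, tracking then gains only a constant factor over fixed weights, unless it runs for exponential time.

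## 2 Related Works

**Pareto tracking:** Alternating a move along the front with a correction appears in the Pareto-following algorithm of Parisi et al. (2014). The correction in MPFT is the multiple-gradient direction of Désidéri (2012). Guarantees for tracing a two-objective front are known under strong convexity (Bergou et al., 2021), or under the hidden strong convexity supplied by regularization (Jiang et al., 2026). Li et al. (2025) traverse the exact front when the model is known. Giel and Lehre (2010) showed that populations can be essential for mutation-based search on bit strings. We know of no earlier duty-cycle threshold for coverage, or tradeoff between the number of gradient tracks and their duration.

**Softmax policy gradients:** For a fixed reward, Müller and Cayci (2024) showed that the natural gradient flow follows the entropy-regularized optimal policies. Lemma B.1 is a routine extension to changing rewards. The slowdown caused by accumulated history is familiar from fictitious play (Shapley, 1964).

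Ordinary softmax gradients converge at rate $O(1/t)$ on bandits (Mei et al., 2020), but can need exponential time on MDPs (Li et al., 2021). Two recent results are closest to our Section 5. Huang et al. (2026) obtain time $\exp(\Omega(\epsilon^{-1/2}))$ on a bandit with a specially chosen initial policy. Lattimore (2026) obtains linear regret when the step size is large relative to a small gap. His analysis uses many bad actions, conservation of the logit sum, and the variables $e^{-\theta_a}$, as ours does. Our obstruction holds from the uniform policy, at constant accuracy, for arbitrarily small steps, and for every adaptive weight schedule. The obstructions in Section 4 apply to natural gradients, which are fast for each fixed reward (Agarwal et al., 2021).

## 3 Preliminaries

### 3.1 Multi-Objective Markov Decision Process

We consider a finite multi-objective MDP (MOMDP) with $n\ge2$ actions, kernel $\mathcal P$, rewards $R(s,a)\in[0,1]^m$, discount $\gamma<1$, and an initial distribution of full support. The return is
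$$J(\pi)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tR(s_t,a_t).$$
Let $Q^\pi$ be the unnormalized vector of action values and $d^\pi$ the discounted state distribution. A *bandit* has one state, and we write its rewards as $r_a$. Policies are tabular softmax: $\pi(a|s)\propto e^{\theta(s,a)}$.

### 3.2 Expected-Utility Loss

For a preference $\omega$ in the simplex $\Delta_m$, put $h(\omega)=\max_\pi\omega^\top J(\pi)$ and $\mathrm{Reg}(\pi,\omega)=h(\omega)-\omega^\top J(\pi)$. The loss of an archive $\mathcal F$ is its shortfall in expected utility:
$$\mathcal L(\mathcal F)=\mathbb E_{\omega\sim\mathrm{Unif}(\Delta_m)}\inf_{\pi\in\mathcal F}\mathrm{Reg}(\pi,\omega).$$

### 3.3 Tracks and Runs

Given weights $\omega(t)\in\Delta_m$, a *natural track* and a *Euclidean track* respectively follow
$$\dot\theta(s,a)=\omega(t)^\top Q^\pi(s,a),\qquad\qquad \dot\theta=\nabla_\theta J^\top\omega(t).$$
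The first is the natural policy gradient flow, up to shifts that leave the policy unchanged (Agarwal et al., 2021).

A *run* consists of at most $L$ tracks. Each starts at the uniform policy or at a policy visited by an earlier track. The time $T$ is the sum of their durations. Unless stated otherwise, the archive contains every visited policy. Weights and starting points may be chosen with full knowledge of the MOMDP. With uniform initialization, all stages of MPFT fit this description, with $L=m(K+1)$.

### 3.4 Pareto-Ascent and Pareto-Reverse Directions

Let $m=2$ and $\omega_p=(1-p,p)$. The *ascent weight* $q\in[0,1]$ minimizes the squared length of the gradient of $\omega_q^\top J$. For a Euclidean track this is the usual length. For a natural track it is the Fisher length, whose square is
$$\sum_s d^\pi(s)\sum_{\{a,a'\}}\pi(a|s)\pi(a'|s)\Big(\omega_q^\top[Q^\pi(s,a)-Q^\pi(s,a')]\Big)^2.\tag{1}$$

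The first track uses $\omega_0$ for time $\Xi$ in Stage 1. In Stage 2 it repeats a *period*: the reverse weight $\omega_1$ for time $u$, then the current ascent weight $\omega_q$ for time $v$. The second track exchanges the objectives. The duty cycle is $\lambda=u/(u+v)$.

## 4 Coverage by Natural Tracks

### 4.1 Overview

The policy on a natural track depends only on the *cumulative weight* $w=\int\omega\,dt$. Its regret for the preference $\bar w=w/|w|$ is at most $(\log n)/|w|$, where $|\cdot|$ is the $\ell_1$ norm (Lemma B.1). Every schedule thus approaches the front without any correction, and the difficulty lies in moving $\bar w$.

Two effects resist this motion. Near a corner, the ascent weight can pull $\bar w$ back toward the edge just left. Also, moving $\bar w$ along a curve of length $\ell$ multiplies $|w|$ by at least $e^{\ell/2}$.

### 4.2 Two Objectives: The Duty Cycle

Let $\mathcal F_\Xi$ contain all policies visited by the two tracks in Stage 2, run forever.

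**Theorem 4.1 (Worst-case loss).**

(a) On every two-objective MOMDP, natural tracks satisfy
$$\mathcal L(\mathcal F_\Xi)\le(1/2-\lambda)_+^2+(\log n)/\Xi .$$

(b) If $\lambda<1/2$ and $\epsilon>0$, there is a five-action bandit on which $\mathcal L(\mathcal F_\Xi)\ge(1/2-\lambda)^2-\epsilon$ for all large $\Xi$. With more actions, the same lower bound holds for Euclidean tracks.

The settings $(u,v)=(1,2)$ and $(0,2)$ used by Zhao et al. have worst-case limiting losses $1/36$ and $1/4$.

We next find the threshold for an individual problem. For each deterministic policy $\pi$, consider the affine functions
$$\ell^\pi_{s,a}(p)=\omega_p^\top[Q^\pi(s,\pi(s))-Q^\pi(s,a)],\qquad a\ne\pi(s),$$
together with the zero function. The MOMDP is in *general position* if, in each such family, no two functions are parallel, no three agree at a point, and no two agree at $0$ or $1$. This holds for almost all rewards, since varying $R(s,a)$ for $a\ne\pi(s)$ changes $\ell^\pi_{s,a}$ freely and leaves the others fixed.

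Let $g(p)$ be the smallest gap, over states, between the best and second-best optimal action values for the reward $\omega_p^\top R$. In general position, $g$ is continuous and piecewise affine with finitely many zeros. Suppose that the two objectives have different optimal policies, and let $\bar p<1$ be the largest zero. Define
$$\varphi(p)=\max\Big\{0,\;p-\frac{g(p)}{g'(p)}\Big\},\qquad 
\lambda^*=\sup_{0<p<\bar p,\ g'(p)>0}\frac{p-\varphi(p)}{1-\varphi(p)},$$
where the supremum is over points of differentiability and $\sup\emptyset=0$.

**Theorem 4.2 (Critical duty cycle).** Under these assumptions, the first natural track behaves as follows.

(a) If $\lambda>\lambda^*$, it converges to the optimal policy for objective 2. This track alone has loss at most $(\log n)/\Xi$.

(b) If $0<\lambda<\lambda^*$ and $\Xi$ is large, it converges to a deterministic Pareto-optimal policy that is not optimal for objective 2.

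If the front has at least three vertices, then $g$ has at least two zeros and so $\lambda^*>0$. For example, the bandit with rewards $(1,0),(b,b),(0,1)$, where $1/2<b<1$, has $\lambda^*=1-1/(2b)$. Both theorems are proved in Appendix C.

### 4.3 Three or More Objectives: The Number of Tracks

We now allow arbitrary schedules.

**Theorem 4.3 (Tracks versus time).** Fix $m\ge3$. There are $c,C,\epsilon_0>0$, depending only on $m$, such that the following hold for $\epsilon<\epsilon_0$, $L\ge1$ and $W=\epsilon^{-(m-2)/2}$.

(a) There are at most $L$ natural tracks from the uniform policy, with schedules depending only on $(m,n,\epsilon,L)$, that achieve $\mathcal L\le\epsilon$ on every MOMDP in time
$$T\le C\,\frac{L\log n}{\epsilon}\,e^{CW/L}.$$

(b) There is a bandit with at most $C\epsilon^{-(m-1)/2}$ actions on which every natural run with $\mathcal L\le\epsilon$ has
$$T\ge c\,\frac L\epsilon\big(e^{cW/L}-1\big)\ge c^2\epsilon^{-m/2}.$$

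(c) One natural track with a suitable constant entropy coefficient achieves $\mathcal L\le\epsilon$ on every MOMDP in time $C\epsilon^{-m/2}\log n$.

Time polynomial in $1/\epsilon$ therefore requires $\Omega(W/\log(1/\epsilon))$ tracks, and this many suffice. With three objectives, any fixed number of tracks needs time $\exp(\Theta(\epsilon^{-1/2}))$. Part (a) uses no policy selection, while part (b) permits it, so selection affects the tradeoff only through the constants and the factor $\log n$.

**Proposition 4.4 (Many objectives).** There is an absolute constant $c>0$ with the following property. For each even $m$, there is an MOMDP with $m/2$ states and three actions on which every natural run with $\mathcal L\le c\,\mathbb E h(\omega)$ satisfies
$$L\big(1+m\log(1+T)\big)\ge\tfrac12e^{cm}.$$
The same accuracy is attained by $3^{m/2}$ tracks in time $e^{O(m)}$.

Thus polynomially many tracks need doubly exponential time. The proofs are in Appendix D.

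## 5 Coverage by Euclidean and Sampled Tracks

On a bandit, REINFORCE chooses $\omega_t$ from the history, samples $a_t\sim\pi_t$, and updates
$$\theta_{t+1}=\theta_t+\eta\,(\omega_t^\top r_{a_t})(e_{a_t}-\pi_t).$$
Its duration is $\eta$ times the number of samples.

**Theorem 5.1 (Confinement to one face).** Fix $N$ actions with rewards in $[1/2,1]^m$. There is $\kappa>0$, depending only on these rewards, such that the following holds after adding any number $n-N\ge1$ of actions with zero reward.

On every Euclidean track from $\theta=0$ with duration at most $\kappa e^{\kappa(n-N)/N}$, all actions whose probability ever exceeds $1/(\kappa n)$ are optimal for one common preference. For REINFORCE, the same holds with probability at least $1-2000N\eta/\kappa^2$.

The step size needed in the last statement is independent of $n$ and of the duration.

**Corollary 5.2.** For each $m\ge2$ and $L\ge m$, there is $c'>0$ with the following property. For all large $n$, there is an $n$-action bandit on which every Euclidean run with $T\le e^{c'n}$ has $\mathcal L\ge cL^{-2/(m-1)}$.

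On every bandit, at most $L$ tracks with fixed weights achieve $\mathcal L\le CL^{-2/(m-1)}$ in time $nL^{1+2/(m-1)}$. Here $c,C$ depend only on $m$.

The proofs are in Appendix E.

## 6 Conclusion

A softmax track approaches the front under any weights, but the weights it has already used restrict where it can go. With two objectives, natural tracking from both ends covers every front exactly when reverse updates take at least half the time. With more objectives, polynomial-time coverage by unregularized natural tracks needs about $\epsilon^{-(m-2)/2}$ of them. Entropy regularization discounts past weights and reduces this number to one.

# Appendixes

## A Key Notations

| Notation | Description |
|---|---|
| $m,\ k,\ n$ | Number of objectives, $m-1$, number of actions |
| $L,\ T$ | Number of tracks, total time |
| $w,\ \bar w$ | Cumulative weight and its normalization |
| $D_\omega(s,a)$ | Optimal gap $V^*_\omega(s)-Q^*_\omega(s,a)$ for the reward $\omega^\top R$ |
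| $\mathrm{lse}\,\theta(s)$ | $\log\sum_a e^{\theta(s,a)}$ |
| $y_a,\ Z$ | $e^{-\theta_a}$ and $\sum_ae^{\theta_a}$, on a bandit |

## B Cumulative Weights

The natural track with entropy coefficient $\tau\ge0$ is $\dot\theta=Q_\tau-\tau\theta$, where
$$Q_\tau=\omega^\top R+\gamma\mathcal PV_\tau,\qquad V_\tau=\sum_a\pi\,(Q_\tau-\tau\log\pi).$$
We take $\tau=0$ except in Theorem 4.3(c).

The soft Bellman equation $\theta=w^\top R+\gamma\mathcal P\,\mathrm{lse}\,\theta$ has a unique solution $\theta_w$. Its policy $\pi_w$ maximizes $w^\top J+H$, where $H\in[0,\log n]$ is the normalized discounted entropy (Geist et al., 2019).

**Lemma B.1.** A natural track has policy $\pi_{w(t)}$, where $\dot w=\omega-\tau w$ and $w=0$ at a uniform start. Moreover,
$$\mathrm{Reg}(\pi_w,\bar w)\le\frac{\log n}{|w|},\qquad \Big|\log\pi_w(a|s)+|w|D_{\bar w}(s,a)\Big|\le\frac{\log n}{1-\gamma}.\tag{2}$$

*Proof.* A common shift of the initial logits does not affect the policies, so start at the constant vector $\theta_0$. We have $\frac d{dt}\mathrm{lse}\,\theta=V_\tau-\tau\,\mathrm{lse}\,\theta$. Hence $B=\theta-\gamma\mathcal P\,\mathrm{lse}\,\theta$ satisfies $\dot B=\omega^\top R-\tau B$, which gives $B=w^\top R$.

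The first bound follows from $0\le H\le\log n$. The second follows from
$$0\le\theta_w-|w|Q^*_{\bar w}\le\frac{\gamma\log n}{1-\gamma},$$
which holds because $\max\le\mathrm{lse}\le\max+\log n$. ∎

**Lemma B.2.** For a Euclidean track on a bandit, started at $\theta=0$, define $w$ by $\dot w=\omega/Z$ and $w(0)=0$. Then $\sum_a\theta_a=0$, and $y_a+w^\top r_a$ does not depend on $a$. Consequently,
$$0<y_a-|w|D_{\bar w}(a)\le1,\qquad n\le Z\le n(1+|w|)^{n-1},\qquad \mathrm{Reg}(\pi,\bar w)\le\frac n{Z|w|}.\tag{3}$$
If $\omega$ is constant, then $Z|w|\ge t$. In that case $|w|\to\infty$ and the regret is at most $n/t$.

*Proof.* We have $\dot\theta_a=\pi_a\,\omega^\top(r_a-J)$. These derivatives sum to zero, and $\dot y_a=\omega^\top(J-r_a)/Z$. This proves the two identities.

Thus $y_a=y_{\min}+|w|D_{\bar w}(a)$ and $\prod_ay_a=1$. It follows that $(1+|w|)^{-(n-1)}\le y_{\min}\le1$. The AM–GM inequality and $\pi_a=1/(Zy_a)$ now give (3).

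For constant $\omega$, the probability $\pi_a$ increases with $\omega^\top r_a$. Therefore $\dot Z/Z=\mathrm{Cov}_{a\sim\pi}(\pi_a,\omega^\top r_a)\ge0$, and $\frac d{dt}(Z|w|)\ge1$. ∎

## C Proofs for the Duty Cycle

### C.1 System Model

Consider the first track and write $p=w_2/|w|$. Setting $Z=1$ for natural tracks, we have in both cases
$$Z|w|\,\dot p=\begin{cases}1-p&\text{in a reverse phase,}\\ q-p&\text{in an ascent phase.}\end{cases}\tag{4}$$
In particular, a period moves $p$ by at most $(u+v)/|w|$.

**Lemma C.1 (Barrier).** Let $p_0\in(0,1)$. Suppose that, as $|w|\to\infty$ and $p\to p_0$, the policy tends to a deterministic policy and $q\to q_0$. If $\lambda+(1-\lambda)q_0<p_0$, then
$$\sup_{t\ge\Xi}p(t)\le p_0+o(1)\qquad\text{as }\Xi\to\infty.$$

*Proof.* Throughout Stage 2 we have $|w|\ge|w(\Xi)|\to\infty$. Consider a period that starts within $(u+v)/|w|$ of $p_0$. During it, $Z$ changes by a factor $1+o(1)$, since in the Euclidean case
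$$|\dot Z/Z|\le\sum_a\pi_a|\omega^\top(r_a-J)|=o(1).$$
By (4), the period changes $p$ by
$$\frac{u+v}{Z|w|}\big(\lambda+(1-\lambda)q_0-p_0+o(1)\big)<0.$$
A period that starts further below $p_0$ cannot reach it. By induction, $p\le p_0$ at the end of every period. ∎

### C.2 Proof of Theorem 4.1

**Part (a).** We have $|w(t)|=t$ and $w_2(t)\ge\lambda(t-\Xi)$. Since $p(\Xi)=0$, Stage 2 visits $0$ and every $p<\lambda$.

Put $f(p)=h(\omega_p)$ and $\hat f(p)=\sup_{\mathcal F_\Xi}\omega_p^\top J$. Both functions are convex and 1-Lipschitz. By (2), symmetry and continuity, $f-\hat f\le\delta:=(\log n)/\Xi$ on $[0,\lambda]\cup[1-\lambda,1]$. This settles $\lambda\ge1/2$.

Otherwise let $\ell=1-2\lambda$, and let $\sigma\in[-1,1]$ be the slope of the chord of $f$ over $[\lambda,1-\lambda]$. Bound $f$ above by this chord, and bound $\hat f$ below using its Lipschitz constant at each endpoint. For $0\le x\le\ell$ this gives
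$$(f-\hat f)(\lambda+x)\le\delta+\min\{(1+\sigma)x,\ (1-\sigma)(\ell-x)\}.$$
The minimum has integral $\ell^2(1-\sigma^2)/4\le(1/2-\lambda)^2$.

**Part (b).** Choose $\lambda<p_0<p_1<1-b<1/2$. For $x\in[-1,p_0)$ and small $\delta>0$, take the following actions:

- a left group, consisting of $r_1=(1-\delta,2\delta)$ and $N$ copies of $r_1-\delta(-x,1-x)$;
- a right group, obtained by exchanging the coordinates;
- one action $(b,b)$.

The left group lies within $2\delta$ of $(1,0)$ in each coordinate. Under $\omega_p$, each copy trails $r_1$ by $\delta(p-x)$. For $p\le p_1$, the actions outside the left group have gaps bounded below independently of small $\delta$. Thus $r_1$ is the unique best action at $p_0$. We arrange that $q_0=0$.

*Natural tracks.* Take $N=1$ and $x=-1$. The copy is the unique second-best action at $p_0$. By (2), the quadratic (1), after normalization, tends to a positive multiple of $(q+1)^2$. Hence $q_0=0$.

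*Euclidean tracks.* By (3), $\pi_1\to1$ and $Z|w|\pi_a\to1/D_{\omega_{p_0}}(a)$ for $a\ne1$. The gradient coordinates sum to zero. Its squared length, multiplied by $(Z|w|)^2$, therefore tends to
$$\sum_{a\ne1}\ell_a(q)^2+\Big(\sum_{a\ne1}\ell_a(q)\Big)^2,\qquad \ell_a(q)=\frac{\omega_q^\top(r_1-r_a)}{\omega_{p_0}^\top(r_1-r_a)}.\tag{5}$$
Choose $x$ by $1/(p_0-x)=1+2/(1-2p_0)$. As $N\to\infty$ and $\delta\to0$, the quadratic (5), divided by $N^2$, tends to
$$\Big(\frac{q-x}{p_0-x}+\frac{1-2q}{1-2p_0}\Big)^2=(2+q-p_0)^2.$$
This has positive derivative on $[0,1]$. Hence $q_0=0$ for fixed large $N$ and small $\delta$.

In both cases, Lemma C.1 gives $p(t)\le p_1$ throughout Stage 2 when $\Xi$ is large. The regret bounds in (2) and (3) show that the mass outside the left group is uniformly $o(1)$. The second track is symmetric. Therefore
$$\hat f(p)\le\max\{p,1-p\}+2\delta+o(1),$$
while $f\ge b$. Integrating over $[1-b,b]$ gives $\mathcal L\ge(b-1/2)^2-2\delta-o(1)$. Take $b$ close to $1-\lambda$ and $\delta$ small. ∎

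### C.3 The Limiting Ascent Weight

**Lemma C.2.** Assume general position. For natural tracks, let $|w_j|\to\infty$, $p_j\to p$ and $q(w_j)\to q$.

If $g(p)=0$, then $q=p$. Otherwise, $q$ is the projection onto $[0,1]$ of a convex combination of the numbers $p-g(p)/\sigma$, where $\sigma$ ranges over the one-sided slopes of $g$ at $p$.

*Proof.* Normalize the coefficients $d^\pi(s)\pi(a|s)\pi(a'|s)$ in (1) to sum to one. Pass to a subsequence along which these coefficients converge and the policies converge to some $\bar\pi$.

The values $d^\pi(s)$ are bounded below. By (2), $\bar\pi$ uses only optimal actions for $\omega_p$. Also by (2), the limiting coefficients are supported on pairs that minimize $D_{\omega_p}(s,a)+D_{\omega_p}(s,a')$. This minimum equals $g(p)$.

If $g(p)>0$, then $\bar\pi$ is deterministic and $g=\min_{s,a}\ell^{\bar\pi}_{s,a}$ near $p$. At most two of these lines are active at $p$, and they are the one-sided pieces of $g$. The limiting quadratic is a convex combination of their squares. It is strictly convex, and its unconstrained minimizer is a convex combination of their roots.

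If $g(p)=0$, fix a deterministic optimal policy $\pi^0$. By general position, exactly one line $\ell^{\pi^0}_{s,a}$ vanishes at $p$. The limiting quadratic is $(\omega_q^\top B)^2$, where
$$B=Q^{\bar\pi}(s,\pi^0(s))-Q^{\bar\pi}(s,a),\qquad \omega_p^\top B=0.$$
If $B=0$, then $Q^{\bar\pi}$ solves the Bellman equation of $\pi^0$. This forces $\ell^{\pi^0}_{s,a}\equiv0$, which is excluded. So the quadratic is strictly convex with minimizer $p$.

In both cases, strict convexity gives convergence of the constrained minimizers. ∎

### C.4 Proof of Theorem 4.2

**Part (a).** We claim that every limit in Lemma C.2 with $p\le\bar p$ satisfies
$$\lambda+(1-\lambda)q>p.\tag{6}$$
At a zero of $g$, this holds because $q=p<1$. Elsewhere, $q$ is at least the smaller of the projected roots. A negative slope gives a projected root of at least $p$, which satisfies (6). A positive slope gives a one-sided limit of $\varphi$, which satisfies (6) because $\lambda>\lambda^*$.

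By compactness, there is $\beta>0$ such that $\lambda+(1-\lambda)q\ge p+\beta$ whenever $p\le\bar p+\beta$ and $t$ is large. By (4), every late period that starts at $p\le\bar p+\beta/2$ increases $p$ by at least a constant times $1/t$. These increments have a divergent sum, and every period moves $p$ by $O(1/t)$. Hence $p(t)\ge\bar p+\beta/4$ eventually.

By (2), the policy converges to the optimal policy for objective 2. This policy is optimal on all of $[\bar p,1]$. Every $p\le\bar p$ is visited after time $\Xi$, so (2) also gives the loss bound.

**Part (b).** Choose $p_0<\bar p$ with $g'(p_0)>0$ and $\lambda+(1-\lambda)\varphi(p_0)<p_0$. Then $g(p_0)>0$, and Lemma C.2 gives $q_0=\varphi(p_0)$. By Lemma C.1, $\sup_t p(t)<\bar p$ for large $\Xi$.

Inequality (6) still holds at every zero of $g$. By the argument in (a), a track that enters a small neighborhood of a zero late enough leaves it upward and afterward stays a fixed distance above that zero. Hence $p(t)$ eventually stays in a compact interval on which $g>0$.

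By (2), the policy converges to the unique optimal policy on this interval. That policy is optimal for a strictly positive preference, so it is Pareto-optimal. The optimal policy for objective 2 is not optimal below $\bar p$, because one of its lines changes sign there. The two policies are therefore different. ∎

## D Proofs for the Number of Tracks

### D.1 A Universal Grid of Preferences

Let $\mathcal G_M$ consist of the vectors with one coordinate equal to $1$ and all others in $\{(j-\frac12)/M:1\le j\le M\}$. It has $mM^k$ elements.

**Lemma D.1.** Let $m\ge2$. Suppose that, for each $z\in\mathcal G_M$, the archive contains a policy with regret at most $\delta$ for $z/|z|$. Then
$$\mathcal L\le m!\Big(m\delta+\frac k{8M^2}\Big).$$

*Proof.* Extend $h$ homogeneously and put $f(x)=h(x,1)$ on $[0,1]^k$. This function is convex, with partial slopes in $[0,1]$. On the grid cell with center $x_0$, the utility of the archived policy is affine and has mean at least $f(x_0)-m\delta$. The integrated regret is thus at most $m\delta$ plus the error of the midpoint rule for $f$.

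In one variable, the error on a cell is
$$\int_0^{1/(2M)}\big[f(x_0+y)+f(x_0-y)-2f(x_0)\big]dy.$$
This is at most $1/(8M^2)$ times the increase of the slope across the cell. Summing over cells and treating one coordinate at a time gives total error at most $k/(8M^2)$.

The map $x\mapsto(x,1)/(1+|x|)$ covers the preferences whose last coordinate is largest, and normalization does not increase regret. In the first $k$ coordinates its Jacobian is $(1+|x|)^{-m}\le1$, and the uniform density is $k!$. Sum over the $m$ choices of the largest coordinate. ∎

**Lemma D.2.** For $m\ge3$, the grid has an ordering $z^1,z^2,\dots$ such that
$$\Lambda:=\sum_j\|\log z^{j+1}-\log z^j\|_\infty\le CM^{k-1}.$$

*Proof.* Any $N$ points in a unit cube of $\mathbb R^k$ lie on a path of length at most $C_kN^{1-1/k}$ (Few, 1955).

Fix the coordinate equal to $1$. Group the remaining indices into classes $2^{b_i}\le j_i<2^{b_i+1}$, with integers $0\le b_i\le\log_2M$. A class has at most $2^{\sum b_i}$ points, and their logarithms lie in a unit cube. Paths through the classes have total length at most
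$$mC_k\Big(\sum_{b\le\log_2M}2^{b(1-1/k)}\Big)^k\le CM^{k-1}.$$
Joining the paths costs at most $m(1+\log_2M)^k\log(2M)$, which is $O(M^{k-1})$ since $k\ge2$. ∎

### D.2 A Curved Front

Let $\delta=1/M$. The bandit $\mathcal B_M$ has actions $a\in\{0,\delta,\dots,1\}^k$ and rewards
$$r_a=\tfrac12\big(1+a_1,\dots,1+a_k,\ 2-\|a\|_2^2/k\big)\in[1/2,1]^m.$$
Put $\zeta_i(\omega)=k\omega_i/(2\omega_m)$. Completing the square gives
$$\mathrm{Reg}(\pi,\omega)=\frac{\omega_m}{2k}\sum_{i=1}^k\Big[\mathbb E_\pi(a_i-\zeta_i)^2-\min_a(a_i-\zeta_i)^2\Big].\tag{7}$$
Let $\Omega=\{\omega\in\Delta_m:\zeta(\omega)\in[1/3,2/3]^k\}$. This set has positive measure, and $\omega_m\ge3/7$ on it. The inverse of $\zeta$ is bi-Lipschitz on $[0,1]^k$.

**Lemma D.3.** Let $M\ge21$ and $\omega\in\Omega$. If $\mathrm{Reg}(\pi_w,\omega)\le\delta^2/(7k)$, then $|w|\ge1/(35\delta^2)$ and $|\bar w-\omega|\le C\delta$.

*Proof.* Write $\zeta=\zeta(\omega)$. Each summand in (7) is nonnegative, so
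$$\mathbb E(a_i-\zeta_i)^2\le\delta^2/4+2\delta^2/3\le\delta^2.$$
The set $I$ of grid values within $2\delta$ of $\zeta_i$ thus has probability at least $3/4$. Its translates $I\pm5\delta$ lie in the grid and are disjoint from $I$, so each has probability at most $1/4$.

Under $\pi_w$, the law of $a_i$ is proportional to $e^{\psi}$, where $\psi(x)=w_ix/2-w_mx^2/(2k)$. Hence some $x\in I$ satisfies $\psi(x+5\delta)-\psi(x)\le-\log3<-1$, and likewise for the other translate. Concavity gives
$$\psi'(\zeta_i+7\delta)\le-\frac1{5\delta},\qquad \psi'(\zeta_i-7\delta)\ge\frac1{5\delta}.$$
Subtracting yields $w_m\ge k/(35\delta^2)$. The root $\zeta_i(\bar w)$ of $\psi'$ lies within $7\delta$ of $\zeta_i$, which gives the second claim. ∎

### D.3 Proof of Theorem 4.3

**Part (a).** Set $M=\lceil(m!\,k/\epsilon)^{1/2}\rceil$ and $S=2m\,m!(\log n)/\epsilon$. By (2) and Lemma D.1, it suffices to visit every ray through $\mathcal G_M$ at a point with $|w|\ge S$.

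Cut the ordering of Lemma D.2 into at most $L$ consecutive blocks, each with internal length at most $\Lambda/L$. Within a block, put $w^j=S_jz^j$. The first $S_j$ equals $S$, and
$$S_{j+1}=S_j\exp\|\log z^{j+1}-\log z^j\|_\infty.$$
Then $w^{j+1}\ge w^j$ in every coordinate. The polygonal path from $0$ through these points is therefore a track. Its duration is the final value of $|w|$, which is at most $mSe^{\Lambda/L}$. Finally, $\Lambda\le CW$.

**Part (b).** Use $\mathcal B_M$ with $M=\lfloor c_0\epsilon^{-1/2}\rfloor$ and $c_0$ small. By Markov's inequality, for at least half of $\Omega$ in measure, some visited policy satisfies the hypothesis of Lemma D.3.

Put $S=1/(35\delta^2)$. The directions $\bar w$ visited with $|w|\ge S$ come within $C\delta$ of every point in a set of measure at least $c$. A maximal $\delta$-separated subset of these directions therefore has $N\ge c\delta^{-k}$ elements.

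For each such element, take a visit $w$ and follow its training history backward for time $\delta|w|/8$. The history may pass into earlier tracks. Every $w'$ on this arc satisfies
$$S/2\le|w'|\le|w|,\qquad |\bar w'-\bar w|\le\frac{2|w-w'|}{|w|}\le\frac\delta4.$$
The $N$ arcs are thus disjoint, and each contributes at least $\delta/8$ to $\int dt/|w(t)|$.

On each track, $|w|$ grows at unit speed. If the durations are $T_1,\dots,T_L$, then
$$\frac{N\delta}8\le\sum_{j=1}^L\int_{\text{track }j}\frac{\mathbf 1\{|w|\ge S/2\}}{|w|}\,dt\le\sum_{j=1}^L\log\Big(1+\frac{2T_j}S\Big)\le L\log\Big(1+\frac{2T}{LS}\Big).$$
Since $N\delta\ge cW$ and $S\ge c/\epsilon$, rearranging proves the claim.

**Part (c).** Take $S$ and the path for $L=1$ from part (a), and scale the path by two. Call it $\tilde w(\sigma)$, parametrized so that $|\tilde w(\sigma)|=\sigma$. Put
$$\tau=\frac1{2S},\qquad \sigma(t)=\frac{e^{\tau t}-1}\tau,\qquad \omega(t)=\tilde w'(\sigma(t)).$$
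Lemma B.1 gives $w(t)=e^{-\tau t}\tilde w(\sigma(t))$. Every grid ray is met at some $\sigma\ge2S$, where $|w|=\sigma/(1+\tau\sigma)\ge S$. The duration is at most $2S\log(1+me^\Lambda)=O(SW)$. ∎

### D.4 Proof of Proposition 4.4

Take $d=m/2$ absorbing states and a uniform initial state. In state $i$, the three actions pay $(1,0)$, $(2/3,2/3)$ and $(0,1)$ in objectives $2i-1$ and $2i$, and nothing in the others. With $(x,y)=(w_{2i-1},w_{2i})$, their logits are $x$, $2(x+y)/3$ and $y$, up to a shift.

If the first action has probability at least $3/4$, then $(x-2y)/3\ge\log3$, so $1+x\ge2(1+y)$. If the third action has probability at least $3/4$ at a later point $(x',y')$ of the same track, then
$$1+y'\ge2(1+x')\ge4(1+y).$$
Such a reversal, in either direction, increases $\Phi=\sum_j\log(1+w_j)$ by more than $1$.

Group the visited policies by their track and by $\lfloor\Phi\rfloor$. There are at most $L(1+m\log(1+T))$ groups. For each group and state, mark one of the two extreme actions whose probability stays below $3/4$ throughout the group.

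Let $X_1,\dots,X_m$ be independent standard exponentials. For a given group, call a state *bad* if $X$ is at least $3$ in the coordinate paid by the marked action and at most $1$ in the paired coordinate. States are bad independently, with probability $\beta=e^{-3}(1-e^{-1})$. In a bad state, the marked action beats both others by at least $1/3$ under $X$. Every policy in the group thus loses at least $1/12$ there.

By Chernoff's bound, fewer than $\beta d/2$ states are bad with probability at most $e^{-\beta d/8}$. Suppose that there are at most $\frac12e^{\beta d/8}$ groups. Then, with probability at least $1/2$, every archived policy has regret at least $\beta/24$ for $X$. Also $\mathbb Eh(X)\le2$. Since $X/|X|$ is uniform on $\Delta_m$ and independent of $|X|$, we obtain $\mathcal L\ge(\beta/96)\,\mathbb Eh(\omega)$. Take $c=\beta/100$.

For the upper bound, use one constant weight for each deterministic policy. In each state, its two coordinates are $(1,0)/d$, $(1/2,1/2)/d$ or $(0,1)/d$, according to the desired action. All gaps are at least $1/(6d)$. After time $O(d)$, every desired action has probability at least $1-c$. ∎

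## E Proofs for Confinement

### E.1 Proof of Theorem 5.1

Call the original $N$ actions *paying*. For each set $A$ of paying actions with no common optimal preference, compactness gives $\min_\omega\max_{a\in A}D_\omega(a)>0$. Choose $\kappa\le1/20$ so that $8\kappa$ is smaller than all these numbers.

For REINFORCE, we may assume $\eta\le\kappa/8$, since otherwise the claim is empty. Define $w_0=0$ and $w_{t+1}=w_t+\eta\omega_t/Z_t$.

In both dynamics, $\sum_a\theta_a=0$ and so $Z\ge n$. Sampling a zero-reward action causes no update. All zero-reward actions therefore share one nonincreasing logit, which we write as $\theta_\circ=-\log y_\circ$.

**Step 1: the zero-reward logit barely moves.** It decreases at rate at most $1/Z$, or by at most $\eta/Z$ per sample. Once $\theta_\circ\le-\kappa$, the paying logits sum to at least $\kappa(n-N)$, so $Z\ge e^{\kappa(n-N)/N}$. Within the stated duration, it follows that $-\theta_\circ\le2\kappa+\eta\le3\kappa$. Hence
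$$1\le y_\circ\le1+4\kappa.\tag{8}$$

**Step 2: the cumulative weight determines the other logits.** We claim that, for all paying actions and all times,
$$|X_a|\le\kappa,\qquad\text{where }X_a=y_a-y_\circ+w^\top r_a.\tag{9}$$
For the flow, $X_a=0$ by Lemma B.2.

For REINFORCE, let $\xi_a$ be the increment of $\theta_a$, and let $\nu=\eta/Z$ be the increment of $|w|$. Conditionally on the past, every action satisfies
$$y_a\mathbb E\xi_a=\nu\,\omega^\top(r_a-J),\qquad y_a\mathbb E\xi_a^2\le\eta\nu,\qquad -\xi_a\le\eta\pi_a.$$
For $|\xi|\le1$, we have $0\le e^{-\xi}-1+\xi\le\xi^2$ and $|e^{-\xi}-1|\le2|\xi|$. The increment of $X_a$ thus has conditional mean at most $\eta\nu$ in absolute value, and conditional variance at most $8\eta\nu(y_a+y_\circ)$. Each $y_a$ increases by at most $2\nu$ per sample, so $y_a\le1+2|w|$.

Stop when $|w|$ first reaches $3$. Up to this time $\sum\nu\le4$. The accumulated drift of $X_a$ is at most $4\eta\le\kappa/2$, and its martingale part has variance at most $448\eta$. By the maximal inequality for square-integrable martingales and a union bound, (9) holds up to the stopping time with probability at least $1-1792N\eta/\kappa^2$.

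Whenever (8) and (9) hold,
$$|w|/2\le h(w)\le y_\circ+\kappa\le1+5\kappa.\tag{10}$$
Hence $|w|\le5/2$. On the event above, the stopping time is never reached, which proves (9).

**Step 3: one preference serves all times.** Suppose that $\pi_a>1/(\kappa n)$ at time $t$. Then $y_a=1/(Z\pi_a)<\kappa$, so $a$ is paying. By (8) and (9), $w(t)^\top r_a\ge1-2\kappa$.

The cumulative weight only increases, so its final value $w$ also satisfies $|w|\ge w^\top r_a\ge1-2\kappa$. By (10),
$$D_{\bar w}(a)\le\frac{7\kappa}{1-2\kappa}\le8\kappa.$$
The preference $\bar w$ is the same for all such actions. By the choice of $\kappa$, they have a common optimal preference. ∎

### E.2 Proof of Corollary 5.2

Add zero-reward actions to $\mathcal B_M$, with $M=\lceil C_0L^{1/k}\rceil$ and $C_0$ large. If an action in $(0,1)^k$ is optimal for $\omega$, then $\omega_m>0$. By (7), at most $2^k$ actions are optimal for this $\omega$.

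Apply Theorem 5.1 to the full training history of each track, with $c'=\kappa/(2N)$. For large $n$, at most $2^kL$ interior actions ever have probability above $1/2$. At least half the actions in $[0.4,0.6]^k$ therefore never do.

Consider the preferences for which $\zeta(\omega)$ is within $\delta/4$ of one of these missed actions in every coordinate. They form a subset of $\Omega$ with measure at least $c$. For such a preference, (7) shows that every other paying action has regret at least $\omega_m\delta^2/(4k)$. Zero-reward actions have regret at least $1/2$. Hence $\mathcal L\ge c\delta^2$, which gives the lower bound.

For the upper bound, take $M=\lfloor(L/m)^{1/k}\rfloor$. Train one track for time $nM^2$ on each normalized point of $\mathcal G_M$, and apply Lemmas B.2 and D.1. ∎

**Remark E.1.** The exponential order in $n$ is tight. By (3), the regret is at most $1/|w|$. For fixed $m$ and $\epsilon$, the construction in Theorem 4.3(a), with any ordering of the grid, then gives a covering path independent of $n$. One Euclidean track follows it in time $\int Z\,d|w|=e^{O(n)}$.

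## F Discussion and Limitations

The results concern tabular softmax policies, nonnegative weights and expected utility. They make no prediction about hypervolume, or about the neural policies trained with Adam by Zhao et al. Theorems 4.1 and 4.2 cover Stages 1 and 2 only, and Stage 3 may fill the gaps they describe. The lower bounds in Sections 4.3 and 5 also cover Stage 3.

Apart from the REINFORCE statement, gradients are exact and time is continuous. On the problems used in Theorem 4.3(b) and Proposition 4.4, a discrete natural gradient step is exactly a segment of a track. Those lower bounds therefore hold for discrete updates, with $T$ equal to the sum of the step sizes. They bound the number of iterations when step sizes are bounded, but do not exclude fast coverage with geometrically growing steps.
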